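# Explaining Rankings of Smoothed Data in High Dimensions: Polynomial Time for a Fixed Number of Hidden Groups, and a Matching Statistical Query Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor sees a ranking of $n$ tuples with $d$ attributes and wants the linear utility behind it, although $g$ hidden groups have received bonuses. Yan et al. [KDD'26] introduced this problem, proved it NP-hard, and solved it in time $n^{O(d+g)}$. We remove the exponential dependence on $d$ for smoothed data.

Suppose that arbitrary tuples are perturbed by Gaussian noise of standard deviation $\sigma$ before they are ranked, and that the utilities within each group span a range of at most $R\ge\sigma$. For every fixed $g$, a polynomial-time algorithm recovers the weight vector, up to sign and error $\varepsilon$, from $\tilde O((R/\sigma)^2d^{g+1}/\varepsilon)$ tuples. The weights, bonuses and groups may be chosen by an adversary who has seen the noise. The algorithm also handles multiplicative bonuses and quotas. If each group has its own weight vector, it finds the right vector for 99% of the tuples. For well-separated additive bonuses and enough tuples, it leads to an exact explanation.

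Statistical query algorithms cannot improve the exponent $g+1$. We give instances with additive bonuses and $R/\sigma=\ln d$ on which $\tilde O(d)$ tuples determine the weights, yet any such algorithm making polynomially many queries needs the accuracy of $d^{g+1}/\mathrm{polylog}(d)$ tuples.

## 1 Introduction

Institutions often publish a ranked list and the candidates' scores while keeping the ranking rule private. If the rule is a weighted sum, linear programming finds consistent weights. Many rules, however, also favor certain groups, and group membership is usually confidential.

Yan, Shetiya, Bhore, Golia and Chakraborty [1] formalized the resulting audit as the *$g$-Group Bonus Linear Ranking* problem ($g$-GBLR). They gave an algorithm running in time $n^{O(d+g)}$ and proved NP-hardness in unbounded dimension. Their integer programs recover planted bonuses in experiments with up to 17 attributes, without a running-time guarantee. This leaves open when an efficient audit is possible in high dimensions. They also ask for efficient algorithms for multiplicative bonuses.

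The main difficulty is that membership depends on the attributes, since bonuses typically go to groups with lower scores. Such bonuses can erase the correlations on which regression relies.

> **Example (Compensatory admissions).** Applicants have $d$ independent test scores, each uniform on $[0,1]$. The utility is the sum of the first two. Applicants whose utility is below 1 receive a bonus of 1. The adjusted score is then 1 plus the fractional part of the utility, which is independent of every single test score. Nevertheless, applicants with nearly the same rank lie close to two parallel hyperplanes, whose normal is the weight vector.

**Problem (Informal) Formulation.** A ranking interleaves $g+1$ hidden lists, each sorted by an unknown linear utility. Nothing is assumed about who belongs to which list, or about how the lists are merged. How many tuples does a polynomial-time auditor need in order to recover the weights?

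### 1.1 Our Contributions

We study this question in the smoothed model of Spielman and Teng [2]. Below, $g$ is fixed, $\sigma$ is the noise level, and $R\ge\sigma$ bounds the range of utilities within a group.

- **A polynomial-time algorithm (Theorem 4).** For 99% of the tuples, we recover the weight vector of the tuple's group, up to sign, with error $O((R/\sigma)^2d^{g+1}\log n/n)$. With high probability over the noise, this holds for all such rankings at once. A version with an extra factor $d^2$ holds for attributes with bounded conditional densities.
- **Explanations for $g$-GBLR (Theorem 9).** Once this error is small enough, we find bonuses and groups that respect the budget and reproduce the ranking up to a small score tolerance. If the bonus values are separated by $\Omega(R)$, we reproduce it exactly by solving polynomially many linear programs.
- **A matching lower bound (Proposition 10 and Theorem 12).** When $R/\sigma$ is polylogarithmic, $\tilde O(d)$ tuples determine the weights and our algorithm uses $\tilde O(d^{g+1})$. Efficient statistical query algorithms need the accuracy of $d^{g+1}/\mathrm{polylog}(d)$ tuples, even for additive bonuses and a common weight vector.

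The algorithm fits polynomials to short stretches of the ranking and reads the weights from their gradients, as in generalized principal component analysis [3]. The new ingredient is a semidefinite program that compares the polynomials with their gradients *at every tuple*. This comparison does not depend on the size of the coefficients. As a result, the only factor in our bound that is exponential in $g$ is the number of monomials.

## 2 Preliminaries

Throughout, $n,d\ge2$ and $|\cdot|$ is the Euclidean norm. For a unit vector $w$, let $\Pi_w=I-ww^\top$. For unit vectors put $\operatorname{dist}(v,w)=\min(|v-w|,|v+w|)$, so that $\operatorname{dist}(v,w)\le\sqrt2\,|\Pi_wv|$. Let $D_p=\binom{d+p}{p}\le(d+1)^p$ be the number of monomials of degree at most $p$. Running times count arithmetic operations on reals.

**Data model.** The dataset consists of $n$ independent random tuples in $\mathbb R^d$, not necessarily identically distributed. For a unit vector $w$, an interval $I$, a polynomial $P$ and $\lambda>0$, define
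$$E(w,I,P,\lambda)=\{x:\ \langle w,x\rangle\in I,\ \ |\Pi_w\nabla P(x)|>\lambda|P(x)|\}.$$
These are the points of a slab at which $P$ changes quickly in a direction parallel to the slab.

**Definition 1.** A random tuple $t$ is *$\nu$-smooth* if $\Pr[t\in E(w,I,P,\lambda)]\le\nu p^2|I|/\lambda$ for all $w,I,\lambda$, all $p\ge1$, and all $P$ of degree at most $p$.

**Lemma 2.**

(a) If $t=c+\sigma N$, where $N$ is standard Gaussian and $c$ is arbitrary and independent of $N$, then $t$ is $(13/\sigma^2)$-smooth.

(b) If each attribute of $t$ has conditional density at most $\phi$ given the others, then $t$ is $2d^2\phi^2$-smooth.

The proof is in Appendix A. Part (b) includes the uniform synthetic data of [1], before rounding.

**Utility model.** We use a model more general than additive bonuses.

**Definition 3.** A ranking $\pi$ is a *$G$-shuffle of range $R$* if there are unit vectors $w_1,\dots,w_G$ and a group $r(t)\in[G]$ for every tuple such that the following holds. Within each group $r$, the utilities $\langle w_r,t\rangle$ are non-increasing along $\pi$ and lie in an interval of length $R$.

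Different groups may use different intervals. Additive bonuses for $g$ groups give a $(g+1)$-shuffle with all $w_r$ equal. So do positive multiplicative bonuses, and quota rules that fill each position with the best remaining member of some group.

**Problem formulation.** Following [1], an *explanation* of $\pi$ consists of a weight vector $w$, bonuses $b_0=0$ and $b_1,\dots,b_g>0$, and labels $r(t)\in\{0,\dots,g\}$. The *adjusted scores* $\langle w,t\rangle+b_{r(t)}$ must strictly decrease along $\pi$. The problem $g$-GBLR asks for an explanation in which at most $k$ tuples have a nonzero label.

## 3 Algorithmic Framework

### 3.1 Algorithmic Results for Shuffles

**Theorem 4.** There are an absolute constant $C$ and a deterministic algorithm with the following property. Let the tuples be independent and $\nu$-smooth, let $G\ge1$, $R>0$ and $\beta\in(0,1)$, and put $\kappa=\max(1,\nu R^2)$. With probability at least $1-1/n$ over the tuples, the following holds for every $G$-shuffle $\pi$ of range $R$. Given the tuples, $\pi$, $G$, $R$ and $\beta$, the algorithm outputs unit vectors $\hat w(t)$ such that
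$$\operatorname{dist}\big(\hat w(t),w_{r(t)}\big)\ \le\ \varepsilon:=\frac{C\kappa\,G^6D_G\ln n}{\beta^4\,n}$$
for all but $\beta n$ tuples. Its running time is $n\cdot\mathrm{poly}(D_G,1/\beta,\log(nB/R))$, where $B\ge R$ bounds the norms of the tuples.

Dividing all tuples by $R$ turns $\nu$ into $\nu R^2$. In the proof we may therefore assume that $R=1$ and that the tuples are $\kappa$-smooth. Set
$$m=\left\lceil\frac{96\,C_0\,G D_G\ln n}{\beta}\right\rceil,\qquad \delta=\frac{4Gm}{\beta n},$$
where $C_0$ is the constant of Lemma 7. If $\delta>1$, the theorem is trivial for large $C$, so assume $\delta\le1$.

**Algorithm.** Let $v(x)\in\mathbb R^{D_G}$ list the monomials of degree at most $G$, and let $J(x)$ be its $D_G\times d$ Jacobian. For a symmetric matrix $Q$ define
$$A_Q(x)=v(x)^\top Q\,v(x),\qquad H_Q(x)=J(x)^\top Q\,J(x).$$
If $Q$ is the second-moment matrix of the coefficients of a random polynomial $P$, then $A_Q=\mathbb E P^2$ and $H_Q=\mathbb E\,\nabla P\nabla P^\top$. For a set $S$ of tuples, consider the semidefinite program
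$$Q\succeq0,\qquad A_Q(t)\ge1\quad\text{and}\quad \operatorname{tr}H_Q(t)\ge\frac{A_Q(t)}{8\delta^2}\quad\text{for all }t\in S.\tag{1}$$

> **Algorithm 1: UNSHUFFLE**
> 1. Cut $\pi$ into blocks of $m$ consecutive tuples, leaving fewer than $m$ over.
> 2. For each block $S$, search for a solution $Q$ of (1) by the ellipsoid method, within the time bound of Lemma 6.
> 3. If one is found, let $\hat w(t)$ be a top eigenvector of $H_Q(t)$ for each $t\in S$.
> 4. Give all remaining tuples arbitrary unit vectors.

**Analysis of UNSHUFFLE.** Call a block *thin* if, for each group, the utilities of its members in the block lie in an interval of length $\delta$.

**Lemma 5.** At most $\beta n/4$ tuples lie in blocks that are not thin.

*Proof.* Fix a group. The intervals spanned by its utilities in different blocks have disjoint interiors and total length at most 1. Hence at most $1/\delta$ of them are longer than $\delta$. Over all groups, this affects at most $Gm/\delta=\beta n/4$ tuples. ∎

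A thin block lies near at most $G$ hyperplanes. The product of their equations is a natural candidate for (1), but its gradient can vanish where two hyperplanes come close. Randomizing the offsets removes this problem.

**Lemma 6.** For a thin block, (1) is feasible, and the ellipsoid method finds a solution in time $\mathrm{poly}(m,\log(nB))$.

*Proof.* For each group $r$ present in the block, let $z_r$ be the utility of one of its members there. Put $\ell_r(x)=\langle w_r,x\rangle-z_r$ and $a_r=\ell_r^2+\delta^2$. Let
$$P=\prod_r(\ell_r+\delta\xi_r),$$
where the $\xi_r$ are independent uniform signs. Then $\mathbb EP^2=\prod_ra_r\ge\delta^{2G}$. By the product rule,
$$\frac{\mathbb E|\nabla P|^2}{\mathbb EP^2}=\sum_r\frac1{a_r}+\sum_{r\ne r'}\frac{\ell_r\ell_{r'}\langle w_r,w_{r'}\rangle}{a_ra_{r'}}=\sum_r\frac{\delta^2}{a_r^2}+\Big|\sum_r\frac{\ell_rw_r}{a_r}\Big|^2 .$$
Each tuple $t$ of the block has $a_{r(t)}(t)\le2\delta^2$, so the ratio at $t$ is at least $1/(4\delta^2)$.

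Let $Q_1$ be $2\delta^{-2G}$ times the second-moment matrix of the coefficients of $P$. It satisfies each linear constraint in (1) with slack at least $1/4$. Since $|v(t)|^2\le D_GB^{2G}$, the matrix $Q_1+F$ is feasible whenever $0\preceq F\preceq\delta^2(D_GB^{2G})^{-1}I$. Also $\|Q_1\|\le(dB/\delta)^{O(G)}$. Thus the feasible set contains a small ball inside a known large ball, and the logarithm of the ratio of their radii is $O(G\log(ndB))$. This gives the time bound. ∎

We next show that *every* solution of (1) reveals the weights. The following uniform bound is what allows the adversary to see the data. It is proved in Appendix B.

**Lemma 7.** There is an absolute constant $C_0\ge1$ such that, for each $p\ge1$, with probability at least $1-1/n$ every set $E(w,I,P,\lambda)$ with $\deg P\le p$ contains at most
$$8\kappa p^2n|I|/\lambda+C_0D_p\ln n$$
tuples.

Assume that this holds for $p=G$, and put $\lambda=3072\,\kappa G^4/\beta^2$. Given a solution $Q$ for a block, call a tuple $t$ of that block *skewed* if
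$$\operatorname{tr}\big(\Pi_{w_{r(t)}}H_Q(t)\big)>48\lambda^2A_Q(t).$$

**Lemma 8.** For any solution $Q$ of (1), a thin block has at most $\beta m/2$ skewed tuples.

*Proof.* Fix a group $r$, and let $I$ be an interval of length $\delta$ containing its utilities in the block. Draw a polynomial $P$ with coefficient vector $N(0,Q)$.

Let $t$ be a skewed tuple of this group, and put $X=|\Pi_{w_r}\nabla P(t)|^2$. Then $\mathbb EX>48\lambda^2A_Q(t)$. As $X$ is the squared norm of a centered Gaussian vector, $\mathbb EX^2\le3(\mathbb EX)^2$. The Paley–Zygmund inequality gives $\Pr[X\ge\mathbb EX/2]\ge1/12$. Markov's inequality gives $\Pr[P(t)^2>24A_Q(t)]\le1/24$. Hence $t\in E(w_r,I,P,\lambda)$ with probability at least $1/24$.

Some fixed $P$ therefore captures at least $1/24$ of the group's skewed tuples. Applying Lemma 7 and summing over groups, the number of skewed tuples is at most
$$24G\left(\frac{8\kappa G^2n\delta}{\lambda}+C_0D_G\ln n\right)\le\frac{\beta m}4+\frac{\beta m}4 .\qquad∎$$

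*Proof of Theorem 4.* There are at most $\beta n/4$ tuples in blocks that are not thin, fewer than $m\le\beta n/4$ leftover tuples, and at most $\beta n/2$ skewed tuples in thin blocks. Take any other tuple $t$, and write $H=H_Q(t)$ and $w=w_{r(t)}$. By (1), $\operatorname{tr}H>0$ and
$$\operatorname{tr}(\Pi_wH)\le\theta^2\operatorname{tr}H,\qquad\text{where }\theta=20\lambda\delta.$$
The top eigenvalue $\eta$ of $H$ satisfies $\eta\ge w^\top Hw\ge(1-\theta^2)\operatorname{tr}H$. It also satisfies $\eta\,|\Pi_w\hat w(t)|^2\le\operatorname{tr}(\Pi_wH)$. If $\theta^2\le1/2$, these give $|\Pi_w\hat w(t)|^2\le2\theta^2$, and so $\operatorname{dist}(\hat w(t),w)\le2\theta$. If $\theta^2>1/2$, the last bound is trivial. Finally,
$$2\theta=40\lambda\delta=O\!\left(\frac{\kappa G^6D_G\ln n}{\beta^4n}\right).$$
The running time follows from Lemma 6. ∎

**Remark.** Suppose the vectors $w_r$ are pairwise more than $4\varepsilon$ apart. Then two accurately estimated tuples belong to the same group exactly when their estimates are within $2\varepsilon$. In this case the output also reveals the hidden membership of those tuples.

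### 3.2 Algorithm for $g$-GBLR

Suppose all groups share one weight vector $w$. Run Algorithm 1 with $\beta=1/4$, and let $\hat w$ be the estimate with the smallest median distance to all estimates. This median is at most $2\varepsilon$, so $\hat w$ is within $2\varepsilon$ of an accurate estimate. Hence
$$\operatorname{dist}(\hat w,w)\le3\varepsilon.\tag{2}$$
This applies to multiplicative bonuses and quotas as well. For additive bonuses we go on to build an explanation.

**Theorem 9.** Assume the setting and the high-probability event of Theorem 4, with $G=g+1$ and $\beta=1/4$. Suppose that $\pi$ has an explanation with a unit weight vector, range $R$, and at most $k$ nonzero labels.

(a) Let $3\varepsilon B\le\tau\le B$. In additional time $O(gB/\tau)^g\,\mathrm{poly}(n,d)$, we can find a unit weight vector, $g$ bonuses and at most $k$ nonzero labels such that no tuple scores more than $4\tau$ above a tuple ranked higher.

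(b) Suppose also that $b_0,\dots,b_g$ are pairwise at least $\Delta$ apart, for a given $\Delta$ with $96\varepsilon B\le\Delta\le B$. Let $q$ be the number of consecutive pairs in $\pi$ whose adjusted scores differ by more than $\Delta/8$. Then we can solve $g$-GBLR exactly with $O(gB/\Delta)^g(nG)^{q+1}$ linear programs. Moreover, $q\le G+8GR/\Delta$.

Part (b) uses polynomially many linear programs when $g$ is fixed, $B/\Delta$ is polynomial, and $q$ is bounded. The last condition holds whenever $R/\Delta$ is bounded. The proof is in Appendix C.

## 4 Hardness Results

We first show that the factor $D_G$ in Theorem 4 is not needed to identify the weights.

**Proposition 10.** In the setting of Theorem 4, the following holds with probability at least $1-1/n$. Suppose a ranking is a $G$-shuffle of range $R$ in two ways, with vectors $w_r$ and labels $r(t)$, and with vectors $w'_r$ and labels $r'(t)$. Then all but $\beta n$ tuples satisfy
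$$\operatorname{dist}\big(w_{r(t)},w'_{r'(t)}\big)=O\!\left(\frac{\kappa G^6d\ln n}{\beta^4n}\right).$$

*Proof.* Rescale so that $R=1$. Take $m=\lceil8C_0G^2(d+1)\ln n/\beta\rceil$, $\delta=4Gm/(\beta n)$ and $\lambda=256\kappa G^3/\beta^2$. As before, we may assume $\delta\le1$. By the argument of Lemma 5, all but $3\beta n/4$ tuples lie in blocks that are thin for both descriptions.

Fix such a block and labels $r,r'$ with $|\Pi_{w_r}w'_{r'}|>\lambda\delta$. The tuples of the block with these two labels lie in a set $E(w_r,I,P,\lambda)$, where $|I|=\delta$ and $P(x)=\langle w'_{r'},x\rangle-z$ for a suitable $z$. By Lemma 7 with $p=1$, all such pairs together account for at most
$$G^2\big(8\kappa n\delta/\lambda+C_0(d+1)\ln n\big)\le\beta m/4$$
tuples of the block. The remaining tuples have distance at most $\sqrt2\lambda\delta$. ∎

We now show that the exponent $g+1$ is necessary in the statistical query model [4, 5]. Suppose that tuples and their groups are drawn independently from one law. Let $F$ be the distribution function of the adjusted score, assumed continuous. The *level* of a tuple with adjusted score $y$ is $L=\lceil nF(y)\rceil$. It is the population version of the tuple's position among $n$ tuples, and it is uniform on $[n]$.

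**Definition 11.** An *$n$-auditor* adaptively chooses functions $\psi:\mathbb R^d\times[n]\to[-1,1]$. For each, it receives $\mathbb E\psi(t,L)$ with an adversarial error of at most $n^{-1/2}$. In the *lottery*, $t$ is standard Gaussian and $L$ is uniform and independent of $t$.

**Theorem 12.** Fix $g\ge1$, let $d\to\infty$, and put $\sigma=d^{-1/4}$. There are a constant $c>0$, additive bonuses for $g$ groups, and for each unit vector $w$ a law $\mathcal P_w$ of a tuple and its group, with the following properties.

(i) The tuple has the form in Lemma 2(a). With probability $1-o(1)$, ranking polynomially many tuples by $w$ and these bonuses gives a shuffle of range $R=\sigma\ln d$.

(ii) Let $(\ln d)^2\le s\le\sqrt d$ and $n\le c\,(d/s)^{g+1}$. There is a finite set $W$ of unit vectors such that the following holds for $w$ uniform in $W$. An $n$-auditor making at most $e^{s/10}$ queries distinguishes $\mathcal P_w$ from the lottery with advantage $o(1)$. It outputs a unit vector $\hat w$ with $|\langle\hat w,w\rangle|\ge1/2$ with probability $o(1)$.

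On these instances $\kappa=13(\ln d)^2$, so Algorithm 1 succeeds with $\tilde O(d^{g+1})$ tuples. Taking $s=(\ln d)^2$ shows that, a polylogarithmic factor below this, an auditor needs superpolynomially many queries.

**Construction.** Put $G=g+1$. Constants in the rest of this section may depend on $G$. Let $\mathrm{He}_l$ be the monic Hermite polynomials, so that $\mathbb E[\mathrm{He}_i(N)\mathrm{He}_j(N)]=i!\,\mathbf 1_{i=j}$ for a standard Gaussian $N$. Let $z_0>\dots>z_g$ be the roots of $\mathrm{He}_G$. Gauss quadrature provides weights $\omega_r>0$ such that
$$\sum_r\omega_rf(z_r)=\mathbb Ef(N)\quad\text{for all polynomials }f\text{ of degree at most }2G-1.\tag{3}$$

We use the bonuses $b_r=z_0-z_r$. A tuple of group $r$ will have utility $z_r+Y$ for a small random $Y$, and hence adjusted score $z_0+Y$. If the group were independent of $Y$, the rank would be correlated with the utility. To cancel this correlation, we make the probability of group $r$ given $Y=y$ very close to
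$$p_r(y)=\omega_r\sum_{i<G}\mathrm{He}_i(z_r)\frac{(-y)^i}{i!}.$$
By (3), $\sum_rp_r=1$.

**Lemma 13.** For $1\le l\le2G$, the polynomial $\mu_l(y)=\sum_rp_r(y)\,\mathrm{He}_l(z_r+y)$ is divisible by $y^{2G-l}$.

*Proof.* Since $\mathrm{He}_l(z+y)=\sum_j\binom lj y^{l-j}\mathrm{He}_j(z)$,
$$\mu_l(y)=\sum_{i<G}\sum_{j\le l}\binom lj\frac{(-1)^i}{i!}\,y^{l-j+i}\sum_r\omega_r\mathrm{He}_i(z_r)\mathrm{He}_j(z_r).$$
If $i+j\ge2G$, the exponent of $y$ is at least $i\ge2G-j\ge2G-l$. If $i+j<2G$, the inner sum is $i!\,\mathbf 1_{i=j}$ by (3). These terms add up to
$$y^l\sum_{i\le\min(l,G-1)}\binom li(-1)^i .$$
This is zero when $l<G$, and it is divisible by $y^{2G-l}$ when $l\ge G$. ∎

It remains to realize these probabilities within the smoothed model. Let $U,V$ be independent $N(0,\sigma^2)$ variables and let $Y=U+V$. Consider the linear map
$$(Tf)(y)=\mathbb E[f(U)\mid Y=y]=\mathbb Ef\big(y/2+\sigma N/\sqrt2\big)$$
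on polynomials of degree less than $G$. It is triangular with diagonal entries $2^{-j}$, and it tends to $f(y)\mapsto f(y/2)$ as $\sigma\to0$. So the polynomials $\tilde p_r=T^{-1}p_r$ have bounded coefficients, sum to 1, and satisfy $\tilde p_r(0)\to\omega_r$. Choose a constant $u_0>0$ such that they are all nonnegative on $[-u_0,u_0]$ for large $d$.

To sample from $\mathcal P_w$, first draw $U$. Choose group $r$ with probability $\tilde p_r(U)$ if $|U|\le u_0$, and with probability $\omega_r$ otherwise. Then set
$$t=(z_r+U)\,w+\sqrt{1-\sigma^2}\,\Pi_wN_1+\sigma N_2,$$
where $N_1,N_2$ are fresh standard Gaussian vectors. With $V=\sigma\langle w,N_2\rangle$, the utility is $Z=z_r+Y$. The vector $\Pi_wt$ is standard Gaussian on $w^\perp$ and independent of $(r,Y)$. The level $L$ is a function of $Y$. Since $\Pr[|Y|>\tfrac12\sigma\ln d]\le2e^{-(\ln d)^2/16}$, part (i) follows.

Let $\Lambda_w$ be the density of $(t,L)$ under $\mathcal P_w$ with respect to the lottery. Write $\mathbb E_0$ for expectation under the lottery.

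**Lemma 14.** There is a constant $K$ such that, for large $d$, $\Lambda_w\le Kn/\sigma$. Moreover, if $\sigma^2\le\rho\le\sigma$ and $|\langle w,w'\rangle|\le\rho$, then $|\mathbb E_0[\Lambda_w\Lambda_{w'}]-1|\le K\rho^{2G}$.

*Proof.* The density of $Z$ is at most the sum of the $N(z_r,2\sigma^2)$ densities. Using $z^2/2\le(z-z_r)^2+z_r^2$ and $\sigma\le1/2$, it is at most $O(1/\sigma)$ times the standard Gaussian density. Conditioning on $L$ multiplies it by at most $n$. This proves the first claim.

Let $h_l=\mathrm{He}_l/\sqrt{l!}$. The Hermite expansion of the density is $\Lambda_w(t,L)=\sum_l\mathbb E[h_l(Z)\mid L]\,h_l(\langle w,t\rangle)$. The standard identity $\mathbb E_0[h_i(\langle w,t\rangle)h_j(\langle w',t\rangle)]=\mathbf 1_{i=j}\langle w,w'\rangle^i$ and Jensen's inequality give
$$|\mathbb E_0[\Lambda_w\Lambda_{w'}]-1|\le\sum_{l\ge1}\alpha_l\rho^l,\qquad\alpha_l=\mathbb E\big[\mathbb E[h_l(Z)\mid Y]^2\big].$$
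For every $l$, the density bound gives $\alpha_l\le\mathbb Eh_l(Z)^2=O(1/\sigma)$.

For $l\le2G$ we can do better. By the choice of $\tilde p_r$,
$$\Pr[\text{group }r\mid Y]-p_r(Y)=\mathbb E\big[(\omega_r-\tilde p_r(U))\mathbf 1_{|U|>u_0}\,\big|\,Y\big],$$
and the right side has $L^4$ norm $e^{-\Omega(\sqrt d)}$. By Hölder's inequality, $\mathbb E[\mathrm{He}_l(Z)\mid Y]$ is within $e^{-\Omega(\sqrt d)}$ of $\mu_l(Y)$ in $L^2$. Lemma 13 now gives $\alpha_l=O(\sigma^{2(2G-l)})=O(\rho^{2G-l})$. The whole series is therefore $O(\rho^{2G}+\rho^{2G+1}/\sigma)=O(\rho^{2G})$. ∎

*Proof of Theorem 12(ii).* Put $\rho=\sqrt{s/d}$, which lies in $[\sigma^2,\sigma]$, and put $c=1/(2K)$. Then $K\rho^{2G}\le1/(2n)$. By Hoeffding's inequality and a union bound, there is a set $W\subseteq\{\pm d^{-1/2}\}^d$ of size $\lfloor e^{s/5}\rfloor$ whose pairwise inner products are at most $\rho$ in absolute value.

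Fix a query $\psi$. Suppose that for $a$ vectors $w\in W$, its mean under $\mathcal P_w$ exceeds its lottery mean by more than $n^{-1/2}$. Summing over these vectors, Cauchy–Schwarz and Lemma 14 give
$$\frac{a^2}n\le\mathbb E_0\Big[\Big(\sum_w(\Lambda_w-1)\Big)^2\Big]\le\frac{aKn}\sigma+\frac{a^2}{2n}.$$
So $a\le2Kn^2/\sigma=d^{O(1)}$. The same holds for $-\psi$.

Fix the auditor's random bits and answer each query with its lottery mean. These answers are valid for all but $d^{O(1)}e^{s/10}=o(|W|)$ vectors $w$. For all other $w$ the auditor behaves exactly as on the lottery, which proves the claim about distinguishing.

Finally, suppose that its output on the lottery has $|\langle\hat w,w\rangle|\ge1/2$ for $a$ vectors of $W$. Summing these vectors with suitable signs gives $a^2/4\le a+a^2\rho$. Hence $a\le8$ for large $d$, which proves the claim about recovery. ∎

**Remark.** Theorem 12 concerns statistical queries only, and we do not claim that Algorithm 1 belongs to this model. Lattice methods can beat such bounds when the data have exponentially small noise [6]. The hard instances also use the budget $k=n$, and their unboosted group need not be a majority.

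## 5 Related Work

**Explaining rankings.** Chen, Manolios and Riedewald [7] fit a linear function to a ranking without bonuses. Gale and Marian [8] design bonuses for known groups. The closest work is [1], from which we take the problem. We know of no earlier recovery guarantee for it with running time polynomial in $d$ and arbitrary membership, even for $g=1$.

**Vanishing polynomials.** Multiplying out the alternatives and linearizing is the method of Arora and Ge [9]. Reading hyperplane normals from gradients is due to Vidal, Ma and Sastry [3]. Taubin [10] fits implicit surfaces by comparing a polynomial with its gradient on average over the data. Ozay et al. [11] use moment relaxations for noisy subspace clustering. Our program (1) imposes the gradient comparison pointwise on a distribution over polynomials, and Lemmas 6 and 8 show that this relaxation is both feasible and sound. The Gaussian inequality behind Lemma 2(a), and its proof by rotation, are due to Kane [12].

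**Mixtures of regressions and index models.** There are strong algorithms for mixtures of linear regressions, including [13] and the recent preprint [14]. In that model the response is observed and the component is drawn independently of the attributes. Neither holds here. For standard Gaussian attributes, Damian et al. [15] determine the statistical query exponent of single-index models, and Diakonikolas et al. [16] treat multi-index models. Those results do not cover unknown attribute distributions with arbitrary membership.

**Lower bounds.** Placing thin Gaussians at quadrature nodes is the "parallel pancakes" construction of Diakonikolas, Kane and Stewart [17]. Our correlation argument follows [5, 15, 17]. The additional difficulty is that a ranking reveals where each tuple lies inside its pancake. Lemma 13 cancels this information to the order needed to keep the full exponent $g+1$.

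## 6 Conclusion and Future Work

For a fixed number of hidden groups, polynomially many smoothed tuples allow an efficient audit, whatever rule decides membership. When the within-group range is a polylogarithmic multiple of the noise, $\tilde O(d^{g+1})$ tuples suffice, and statistical query algorithms cannot lower the exponent.

Three questions remain. Can $g$-GBLR be solved exactly on smoothed data without separated bonuses? Can the algorithm tolerate a constant fraction of tuples with arbitrary individual bonuses? Does the pointwise program extend to polynomial utilities, where the gradient at a tuple would give a local explanation of its rank?

## References

[1] A. H. Y. Yan, S. Shetiya, S. Bhore, P. Golia, D. Chakraborty. Explaining rankings with hidden group bonuses. KDD 2026. arXiv:2605.29444.

[2] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM, 2004.

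[3] R. Vidal, Y. Ma, S. Sastry. Generalized principal component analysis (GPCA). IEEE TPAMI, 2005.

[4] M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.

[5] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. J. ACM, 2017.

[6] I. Zadik, M. J. Song, A. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. COLT 2022.

[7] Z. Chen, P. Manolios, M. Riedewald. Synthesizing scoring functions for rankings using symbolic gradient descent. ICDE 2025.

[8] A. Gale, A. Marian. Explainable disparity compensation for efficient fair ranking. ICDE 2024.

[9] S. Arora, R. Ge. New algorithms for learning in presence of errors. ICALP 2011.

[10] G. Taubin. Estimation of planar curves, surfaces, and nonplanar space curves defined by implicit equations with applications to edge and range image segmentation. IEEE TPAMI, 1991.

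[11] N. Ozay, M. Sznaier, C. Lagoa, O. Camps. GPCA with denoising: a moments-based convex approach. CVPR 2010.

[12] D. Kane. The correct exponent for the Gotsman–Linial conjecture. Computational Complexity, 2014.

[13] I. Diakonikolas, D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS 2020. arXiv:2012.07774.

[14] Learning mixtures of linear regressions in polynomial time. Preprint, arXiv:2612.50967.

[15] A. Damian, L. Pillaud-Vivien, J. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

[16] I. Diakonikolas, G. Iakovidis, D. Kane, L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.

[17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.

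[18] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.

# Appendix

## A Missing Details of the Data Model

*Proof of Lemma 2(a).* We first show, following [12], that for a standard Gaussian vector $X$ and $\deg P\le p$,
$$\Pr\big[|\nabla P(X)|>\lambda|P(X)|\big]\le32p^2/\lambda.\tag{4}$$
Let $X'$ be an independent copy of $X$, and put $f(\theta)=P(X\cos\theta+X'\sin\theta)$. Write $f(\theta)=e^{-ip\theta}F(e^{i\theta})$ with $F$ a polynomial of degree at most $2p$. Where $f\neq0$, we have $|f'/f|\le p+\sum_\zeta|e^{i\theta}-\zeta|^{-1}$, the sum being over the roots of $F$.

Let $\Lambda\ge2p$. If $|f'(\theta)|>\Lambda|f(\theta)|$, then $F$ is not identically zero and $e^{i\theta}$ is within $4p/\Lambda$ of a root. A disc of radius $a$ covers at most a fraction $a$ of the unit circle. So this happens for at most a fraction $8p^2/\Lambda$ of the angles. The same bound is trivial for $\Lambda<2p$.

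By rotation invariance, the law of $(f(\theta),f'(\theta))$ does not depend on $\theta$. Thus $\Pr[|\langle\nabla P(X),X'\rangle|>\Lambda|P(X)|]\le8p^2/\Lambda$. Given $X$, we have $|\langle\nabla P(X),X'\rangle|\ge|\nabla P(X)|/2$ with probability at least $1/2$. Taking $\Lambda=\lambda/2$ proves (4).

Now condition on $c$. The event $\langle w,t\rangle\in I$ has probability at most $|I|/(\sigma\sqrt{2\pi})$. Given also $\langle w,N\rangle$, the value $P(t)$ is a polynomial in the standard Gaussian vector $\Pi_wN$ on $w^\perp$, with gradient $\sigma\Pi_w\nabla P(t)$. By (4), the gradient condition has conditional probability at most $32p^2/(\sigma\lambda)$. Multiply the two bounds and use $32/\sqrt{2\pi}<13$. ∎

*Proof of Lemma 2(b).* The density of $t[j]$ given all attributes other than $i,j$ is an average of its densities given all attributes other than $j$, so it is at most $\phi$. Hence any two attributes have conditional density at most $\phi^2$ given the rest.

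Choose $i$ with $|w[i]|\ge d^{-1/2}$. For $j\ne i$, put $u_j=e_j-(w[j]/w[i])e_i$. These vectors span $w^\perp$ and their Gram matrix is at least the identity, so $\sum_ju_ju_j^\top\succeq\Pi_w$. Every point of $E(w,I,P,\lambda)$ therefore satisfies $|\langle u_j,\nabla P\rangle|>\lambda|P|/\sqrt d$ for some $j$.

Fix $j$ and condition on all attributes except $i$ and $j$. Parametrize the remaining plane as $x_0+ae_i+bu_j$, which preserves area. The condition $\langle w,x\rangle\in I$ confines $a$ to an interval of length at most $\sqrt d\,|I|$. For fixed $a$, let $f(b)$ be the restriction of $P$. If $|f'(b)|>\lambda|f(b)|/\sqrt d$, then $f$ is not identically zero, and the identity $f'/f=\sum_\zeta(b-\zeta)^{-1}$ shows that $b$ is within $p\sqrt d/\lambda$ of a complex root $\zeta$ of $f$. Such $b$ have measure at most $2p^2\sqrt d/\lambda$.

The probability for this $j$ is thus at most $2\phi^2p^2d|I|/\lambda$. Sum over $j$. ∎

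## B Missing Details of UNSHUFFLE

*Proof of Lemma 7.* We use Warren's bound in the form given in [18]: $M$ polynomials of degree at most $a$ in $K\le M$ real variables have at most $(8eaM/K)^K$ sign patterns in $\{-,0,+\}^M$. For $K>M$ there are trivially at most $3^K$.

Whether a fixed point $x$ lies in $E(w,I,P,\lambda)$ is determined by the signs of three polynomials in the $O(D_p)$ parameters. Two of them compare $\langle w,x\rangle$ with the endpoints of $I$. The third is
$$|\nabla P(x)|^2-\langle w,\nabla P(x)\rangle^2-\lambda^2P(x)^2 .$$
All three have degree at most 4. Hence the sets $E$ cut out at most $n^{O(D_p)}$ subsets of any $2n$ points.

We now symmetrize. Let $N(E)$ count the tuples in $E$, let $N'(E)$ be the same count for an independent copy of the dataset, and put $T=C_0D_p\ln n$. Suppose that $N(E)>8\,\mathbb EN(E)+T$ for some $E$. By Markov's inequality, $N'(E)\le2\,\mathbb EN(E)$ with probability at least $1/2$, and in that case $N(E)>4N'(E)+T$.

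Condition on the $n$ unordered pairs formed by a tuple and its copy, and fix one of the subsets. Suppose it contains exactly one member of $a$ of the pairs, and that in $X$ of these the member is the original tuple. Then $X$ is binomial with parameters $a$ and $1/2$. The inequality $N>4N'+T$ forces $a>T$ and $X>4a/5$. By Hoeffding's inequality, this has probability at most $e^{-0.18T}$.

The failure probability is therefore at most $2n^{O(D_p)}e^{-0.18T}$, which is at most $1/n$ for large $C_0$. Smoothness gives $\mathbb EN(E)\le\kappa p^2n|I|/\lambda$, and the lemma follows. ∎

## C Details of the Algorithm for $g$-GBLR

*Proof of Theorem 9.* All utilities lie in $[-B,B]$. Sort the bonus values, and shorten every gap between consecutive values that exceeds $3B$ to exactly $3B$. Tuples on opposite sides of such a gap keep their order and still differ by at least $B$. All other score differences are unchanged. So we may assume that every bonus is at most $3gB$, without changing $q$ or the separation in (b).

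Try both signs of $\hat w$, and all vectors of bonuses that are positive multiples of $\tau$ up to $3gB+\tau$. By (2), one of these $O(gB/\tau)^g$ trials approximates every utility and every bonus to within $\tau$. In this *good* trial, the true labels give adjusted scores that are accurate to within $2\tau$.

(a) In each trial, scan $\pi$ from the top by dynamic programming. The state is the smallest adjusted score assigned so far, which takes at most $nG$ values. A label is allowed for the next tuple if its adjusted score exceeds the state by at most $4\tau$. For each state, keep the smallest number of nonzero labels. In the good trial the true labels are allowed throughout, so the program finds a labeling with at most $k$ nonzero labels.

(b) Take $\tau=\Delta/32$. In each trial, guess the positions of the $q$ large gaps, the label of the first tuple, and the label of the tuple after each large gap. Trying $0,1,\dots,q$ gaps in turn takes at most $(nG)^{q+1}$ guesses. Give every other tuple the label that brings its estimated adjusted score closest to that of its predecessor.

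Consider the good trial with the correct guess, and suppose that the predecessor is labeled correctly. The true label gives a difference of at most $\Delta/8+4\tau=\Delta/4$. Any other label gives a difference of at least $\Delta-2\tau-\Delta/4>\Delta/2$. By induction, all labels are correct.

For each labeling with at most $k$ nonzero labels, the conditions for an explanation are strict homogeneous linear inequalities in $(w,b)$. One linear program decides them. The true labeling is feasible, so an explanation is found.

Finally, the adjusted scores lie in a union of $G$ intervals of length $R$. Fewer than $G$ consecutive pairs lie in different components of this union. The remaining gaps have total length at most $GR$. Hence $q\le G+8GR/\Delta$. ∎
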